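# On the Strong Quasiconvexity of Distance Functions along Chords of Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long and Nam proved, under an assumption on the metric projection, that the distance function to a strongly convex set satisfies the strong quasiconvexity inequality along the chords of a sphere. We determine all bounded closed convex sets and all enclosing spheres for which this chord inequality holds. The answer does not depend on the radius. In a Hilbert space $X$ with $\dim X\ge2$, the inequality on all spheres at positive distance from the set characterizes strong convexity if and only if $3\le\dim X<\infty$. In the plane, every compact convex set satisfies it for a set of centers of density one, and it holds for almost every center exactly when the surface area measure is absolutely continuous.

## 1. Introduction and Preliminaries

Strong quasiconvexity, which goes back to Polyak [12], is a quantitative form of quasiconvexity used in the convergence theory of optimization methods. Norms are among its basic examples. Jovanović [5] treated the Euclidean norm on bounded convex sets, and Nam and Sharkansky [9] considered infinite-dimensional spaces. First-order characterizations were obtained in [3], and with the exact modulus in [1, 7]. These results concern all pairs of points of a convex domain.

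Long and Nam [6] found a property of a different kind for the distance function $d_\Omega$ to a set $\Omega$. Given a sphere $S$ that misses $\Omega$, they considered the *chord inequality*
$$
d_\Omega\big((1-\lambda)x+\lambda y\big)\le\max\{d_\Omega(x),d_\Omega(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2 \tag{1}
$$
for all $x,y\in S$ and $\lambda\in(0,1)$. They proved it, with some $\sigma>0$, when $\Omega\subset\mathbb R^n$ is compact and strongly convex and the projection satisfies $\|P_\Omega x-P_\Omega y\|\ge c_0\|x-y\|$ on $S$ for some $c_0>0$ [6, Theorem 3.9].

This raises two questions. Which sets and spheres satisfy (1)? If (1) holds on every sphere, with a constant that may depend arbitrarily on the sphere, must $\Omega$ be strongly convex? Strong convexity has been characterized by ball inclusions [14], by local conditions [15], and by the farthest distance function [8], and versions with variable radii are studied in [10]. Those results do not address conditions imposed only on the chords of a sphere, and to our knowledge neither question has been considered.

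We answer the first question for bounded closed convex sets and enclosing spheres in Theorem 2.7. The answer to the second depends on the dimension.

- In $\mathbb R^n$ with $n\ge3$ it is positive, even if $\Omega$ is only assumed compact. For convex $\Omega$, a one-dimensional family of spheres suffices (Theorem 3.2).
- In every infinite-dimensional Hilbert space it is negative (Example 3.5).
- In the plane it is also negative (Example 4.4). There, the area of the set of centers at which (1) fails is governed by the singular part of the surface area measure (Theorem 4.2).

Section 2 deals with a single sphere, and also removes the projection assumption from [6]. Section 3 treats dimensions at least three, Section 4 treats the plane, and Section 5 contains concluding remarks.

In what follows, $X$ is a real Hilbert space with $\dim X\ge2$. We write $\mathbb B[c;r]$ and $\mathbb S[c;r]$ for closed balls and spheres, and $\mathbb B=\mathbb B[0;1]$. Unless stated otherwise, $\Omega\subset X$ is nonempty, bounded, closed and convex. For $z\in X$ and a unit vector $u$, put
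$$
g(z,u)=\sup_{p\in\Omega}\langle u,p-z\rangle .
$$
We use two standard consequences of the projection theorem. First, $\mathbb B[z;s]\subset\Omega$ if and only if $g(z,u)\ge s$ for all unit vectors $u$. Second,
$$
d_\Omega(z)=\max\Big\{0,\ \sup_{\|u\|=1}\big(-g(z,u)\big)\Big\}, \tag{2}
$$
and the supremum is attained when $z\notin\Omega$.

**Definition 1.1.** The set $\Omega$ is *strongly convex* with respect to $R>0$ if
$$
\mathbb B\Big[(1-\lambda)p+\lambda q;\ \frac{\lambda(1-\lambda)}{2R}\|p-q\|^2\Big]\subset\Omega\quad\text{for all }p,q\in\Omega,\ \lambda\in(0,1).
$$

By [14, Theorem 1], in $\mathbb R^n$ this is the notion used in [6].

**Definition 1.2.** A sphere $S=\mathbb S[c;r]$ is *admissible* if $\inf_Sd_\Omega>0$, and *enclosing* if $\sup_{p\in\Omega}\|p-c\|<r$. It is *good* if (1) holds on $S$ for some $\sigma>0$. A point $c$ is *exceptional* if some admissible sphere with center $c$ is not good. The set of exceptional points is denoted by $E(\Omega)$.

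For sequences, $a_k=o(b_k)$ means $\|a_k\|/b_k\to0$. We often omit the index and discard finitely many terms.

## 2. The $\sigma$-strong quasiconvexity along chords of one sphere

We first show that strong convexity alone implies (1). The proof rests on the known fact that radii of strong convexity add under Minkowski sums; see, e.g., [11].

**Proposition 2.1.** *Let $\Omega$ be strongly convex with respect to $R$, and let $S$ be an admissible sphere of radius $r$. Put $\delta=\inf_Sd_\Omega$ and $\Delta=\sup_Sd_\Omega$. Then (1) holds on $S$ with*
$$
\sigma=\min\Big\{\frac1{R+\Delta},\ \frac{2\delta}{r^2}\Big\}.
$$
*In particular, $E(\Omega)=\emptyset$.*

*Proof.* Let $x,y\in S$ and $t=\max\{d_\Omega(x),d_\Omega(y)\}$. Write $x=p+t\xi$ and $y=q+t\eta$ with $p,q\in\Omega$ and $\xi,\eta\in\mathbb B$. Let $x_\lambda,p_\lambda,\xi_\lambda$ be the corresponding convex combinations. For a unit vector $u$,
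$$
1-\langle u,\xi_\lambda\rangle\ge\frac{1-\|\xi_\lambda\|^2}{2}\ge\frac{\lambda(1-\lambda)}2\|\xi-\eta\|^2 .
$$
Definition 1.1 and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
g(x_\lambda,u)+t&=g(p_\lambda,u)+t\big(1-\langle u,\xi_\lambda\rangle\big)\\
&\ge\frac{\lambda(1-\lambda)}2\Big(\frac{\|p-q\|^2}R+t\|\xi-\eta\|^2\Big)\ge\frac{\lambda(1-\lambda)}{2(R+t)}\|x-y\|^2 .
\end{aligned}
$$
Thus $-g(x_\lambda,u)$ is at most the right-hand side of (1). That side is at least $\delta-\sigma r^2/2\ge0$, so (2) yields (1). ∎

**Remark 2.2.** For $\Omega=\mathbb B[0;R]$ and $S=\mathbb S[0;r]$, we recover the constant $\min\{1/r,\,2(r-R)/r^2\}$ from the proof of [6, Proposition 3.2]. Midpoints of short chords and of diameters show that it is optimal.

To handle general sets, we describe how strong convexity can fail.

**Definition 2.3.** A *flat sequence* of $\Omega$ consists of points $m_k$, unit vectors $e_k,u_k$ and numbers $\ell_k>0$ such that
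$$
m_k\pm\ell_ke_k\in\Omega\quad\text{and}\quad g(m_k,u_k)=o(\ell_k^2).
$$
It is *balanced at* $c\in X$ if
$$
\langle m_k-c,e_k\rangle=o(\ell_k+\rho_k),
$$
where $\rho_k$ is the distance from $c$ to the line $m_k+\mathbb Ru_k$.

The sequences $(\ell_k)$ and $(\rho_k)$ are bounded. Since $g(m_k\pm\ell_ke_k,u_k)\ge0$, every flat sequence satisfies
$$
\langle u_k,e_k\rangle=o(\ell_k). \tag{3}
$$
We may always assume that $\ell_k\to0$. Indeed, choose $\varepsilon_k\in(0,1)$ tending to $0$ with $g(m_k,u_k)\le\varepsilon_k\ell_k^2$ and, in the balanced case, $|\langle m_k-c,e_k\rangle|\le\varepsilon_k(\ell_k+\rho_k)$. Replacing $\ell_k$ by $\varepsilon_k^{1/4}\ell_k$ preserves both properties.

**Lemma 2.4.** *The set $\Omega$ is strongly convex if and only if it has no flat sequence.*

*Proof.* Strong convexity gives $g(m,u)\ge\ell^2/(2R)$ whenever $m\pm\ell e\in\Omega$ and $\|e\|=1$. Conversely, if there is no flat sequence, then there is $a>0$ such that $\mathbb B[(p+q)/2;a\|p-q\|^2]\subset\Omega$ for all $p,q\in\Omega$. Contracting this ball towards $p$ or $q$ gives Definition 1.1 with $R=1/(4a)$. ∎

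The next two lemmas pass from chords to balanced flat sequences and back.

**Lemma 2.5.** *Let $x_k\ne y_k$ satisfy $\|x_k\|=\|y_k\|$ and $d_\Omega(x_k),d_\Omega(y_k)\le t_k$, where $(t_k)$ lies in a compact subinterval of $(0,\infty)$. Put $z_k=(x_k+y_k)/2$. If there are unit vectors $u_k$ with*
$$
g(z_k,u_k)+t_k=o(\|x_k-y_k\|^2),
$$
*then $\Omega$ has a flat sequence balanced at $0$.*

*Proof.* Write $(x-y)/2=\omega f$ with $\omega>0$ and $\|f\|=1$. Write also $x=p+t\xi$ and $y=q+t\eta$ with $p,q\in\Omega$ and $\xi,\eta\in\mathbb B$. For $m=(p+q)/2$ we have
$$
g(z,u)+t=g(m,u)+\frac t2\big(1-\langle u,\xi\rangle\big)+\frac t2\big(1-\langle u,\eta\rangle\big).
$$
The three terms on the right are nonnegative, so each is $o(\omega^2)$. Since $\|\xi-u\|^2\le2(1-\langle u,\xi\rangle)$, and likewise for $\eta$, we obtain
$$
\xi=u+o(\omega),\qquad\eta=u+o(\omega),\qquad\langle u,\xi-\eta\rangle=o(\omega^2).
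$$
Hence $(p-q)/2=\ell e$, where $\|e\|=1$, $\ell/\omega\to1$ and $e-f\to0$. Thus $(m,e,u,\ell)$ is a flat sequence. By (3),
$$
\omega\langle u,f\rangle=\ell\langle u,e\rangle+\frac t2\langle u,\xi-\eta\rangle=o(\ell^2),
$$
so $\langle u,f\rangle=o(\ell)$.

Decompose $m=\tau+su$ with $\tau\perp u$. Then $\rho=\|\tau\|$ and $z=\tau+(s+t)u+o(\ell)$. The equality $\|x\|=\|y\|$ means that $\langle z,f\rangle=0$, and therefore $\langle\tau,f\rangle=o(\ell)$. It follows that
$$
\langle m,e\rangle=\langle\tau,f\rangle+\langle\tau,e-f\rangle+s\langle u,e\rangle=o(\ell+\rho).\qquad∎
$$

**Lemma 2.6.** *Let $(m_k,e_k,u_k,\ell_k)$ be a flat sequence balanced at $0$. Then there are unit vectors $f_k$ and points $m_k'$ with $\|m_k'\|\le\|m_k\|$ such that $z_k(t)=m_k'+tu_k$ satisfies*
$$
z_k(t)\perp f_k,\qquad g(z_k(t),u_k)+t=o(\ell_k^2),\qquad d_\Omega\big(z_k(t)\pm\ell_kf_k\big)\le t+o(\ell_k^2), \tag{4}
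$$
*uniformly for $t$ in compact subintervals of $(0,\infty)$.*

*Proof.* Again write $m=\tau+su$ with $\tau\perp u$. Let $\hat e$ be the normalized projection of $e$ onto $u^\perp$. By (3), $\hat e=e+o(\ell)$, so
$$
\langle\tau,\hat e\rangle=\langle m,\hat e\rangle=o(\ell+\rho).
$$
For indices with $\rho\le\ell$, take $f=\hat e$. Along the remaining indices we have $\langle\tau/\rho,\hat e\rangle\to0$, and we let $f$ be the normalized projection of $\hat e$ onto $\tau^\perp$. In both cases,
$$
f\perp u,\qquad f-e\to0,\qquad\langle m,f\rangle=o(\ell).
$$
Put $m'=m-\langle m,f\rangle f$. Then $z(t)\perp f$ and $g(z(t),u)+t=g(m,u)=o(\ell^2)$. Moreover,
$$
z(t)\pm\ell f=(m\pm\ell e)+tu+w_\pm,\qquad w_\pm=-\langle m,f\rangle f\pm\ell(f-e).
$$
Here $w_\pm=o(\ell)$ and $\langle u,w_\pm\rangle=\mp\ell\langle u,e\rangle=o(\ell^2)$. Consequently,
$$
d_\Omega\big(z(t)\pm\ell f\big)\le\|tu+w_\pm\|\le t+\langle u,w_\pm\rangle+\frac{\|w_\pm\|^2}{2t}=t+o(\ell^2).\qquad∎
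$$

We can now characterize the good enclosing spheres. Condition (iii) below is the midpoint form of strong convexity for $\Omega+\mathbb B$, restricted to pairs equidistant from the center.

**Theorem 2.7.** *For $c\in X$, the following are equivalent.*

*(i) Some enclosing sphere with center $c$ is good.*

*(ii) Every admissible sphere with center $c$ is good, that is, $c\notin E(\Omega)$.*

*(iii) There is $a>0$ such that $\mathbb B[(x+y)/2;\,a\|x-y\|^2]\subset\Omega+\mathbb B$ for all $x,y\in\Omega+\mathbb B$ with $\|x-c\|=\|y-c\|$.*

*(iv) No flat sequence of $\Omega$ is balanced at $c$.*

*Proof.* We may take $c=0$. Clearly (ii) implies (i).

*Step 1: (iv) implies (ii) and (iii).* Since $d_\Omega$ is convex, the inequality
$$
d_\Omega\big((x+y)/2\big)\le\max\{d_\Omega(x),d_\Omega(y)\}-a\|x-y\|^2
$$
implies (1) for the same pair with $\sigma=4a$. Hence an admissible sphere that is not good contains points $x_k\ne y_k$ whose midpoints $z_k$ satisfy
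$$
t_k\ge d_\Omega(z_k)>t_k-\|x_k-y_k\|^2/k,\qquad t_k=\max\{d_\Omega(x_k),d_\Omega(y_k)\}.
$$
By admissibility, $z_k\notin\Omega$ for large $k$, so $d_\Omega(z_k)=-g(z_k,u_k)$ for some unit vector $u_k$. Lemma 2.5 now contradicts (iv).

If (iii) fails, there are distinct $x_k,y_k\in\Omega+\mathbb B$ of equal norm and unit vectors $u_k$ with $0\le g(z_k,u_k)+1<\|x_k-y_k\|^2/k$. Lemma 2.5 applies with $t_k=1$.

*Step 2: each of (i) and (iii) implies (iv).* Suppose that a flat sequence with $\ell_k\to0$ is balanced at $0$, and apply Lemma 2.6.

Let $\mathbb S[0;r]$ be enclosing, and put $r_0=\sup_{p\in\Omega}\|p\|<r$. For large $k$ there is $t_k\in[(r-r_0)/2,\,2r]$ with $\|z_k(t_k)\|^2=r^2-\ell_k^2$. The points $z_k(t_k)\pm\ell_kf_k$ lie on the sphere. By (2) and (4), inequality (1) at their midpoint would give
$$
t_k-o(\ell_k^2)\le t_k+o(\ell_k^2)-\sigma\ell_k^2/2,
$$
which is impossible for $\sigma>0$. Thus (i) fails.

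Next, by the uniformity in (4), there are $\beta_k\ge0$ with $\beta_k=o(\ell_k^2)$ such that $z_k(1-\beta_k)\pm\ell_kf_k\in\Omega+\mathbb B$. These two points have equal norm, and their midpoint satisfies $g(z_k(1-\beta_k),u_k)+1=o(\ell_k^2)$. Thus (iii) fails. ∎

## 3. The $\sigma$-strong quasiconvexity along chords in dimension at least three

For $\Omega\subset\mathbb R^n$, call $(m,e,u)$ a *flat element* if it is the limit of $(m_k,e_k,u_k)$ along a flat sequence. By (3), $e\perp u$, so the hyperplane $m+e^\perp$ contains the line $m+\mathbb Ru$. A diagonal argument shows that the flat elements form a compact set. Let $\mathcal F(\Omega)$ be the resulting compact family of hyperplanes $m+e^\perp$.

**Lemma 3.1.** *For $\Omega\subset\mathbb R^n$, we have*
$$
\bigcup\big((m+e^\perp)\setminus(m+\mathbb Ru)\big)\subset E(\Omega)\subset\bigcup\,(m+e^\perp),
$$
*where both unions are taken over all flat elements.*

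*Proof.* If $c$ belongs to a set in the first union, the corresponding flat sequence satisfies $\langle m_k-c,e_k\rangle\to0$ and $\lim\rho_k>0$. It is therefore balanced at $c$. Conversely, a flat sequence balanced at $c$ has a subsequence converging to a flat element with $\langle m-c,e\rangle=0$. Both inclusions now follow from Theorem 2.7. ∎

This gives the converse of Proposition 2.1.

**Theorem 3.2.** *Let $n\ge3$, and let $\Omega\subset\mathbb R^n$ be a nonempty compact set, not assumed convex. Then $\Omega$ is strongly convex if and only if every sphere disjoint from $\Omega$ is good.*

*If $\Omega$ is convex and lies in the interior of a simplex $T$, it suffices that each point on the edges of $T$ be the center of one good enclosing sphere.*

*Proof.* Necessity is Proposition 2.1. We prove sufficiency in two steps.

*Step 1: Convexity.* Suppose that $\Omega$ is not convex. By the Bunt–Motzkin theorem [13, Section 1.2], some point $x\notin\Omega$ has two distinct nearest points $p,q\in\Omega$. Put $e=(p-q)/\|p-q\|$, so that
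$$
\langle p-x,e\rangle=-\langle q-x,e\rangle=\|p-q\|/2 .
$$
Take a unit vector $v\perp e$ and $0<r<d_\Omega(x)/2$. The sphere $\mathbb S[x-rv;r]$ misses $\Omega$. For $0<s<r$, it contains the points
$$
x_\pm=x\pm se-\big(r-\sqrt{r^2-s^2}\big)v .
$$
Comparing $x_+$ with $p$ and $x_-$ with $q$ gives
$$
d_\Omega(x_\pm)^2\le d_\Omega(x)^2-s\|p-q\|+O(s^2).
$$
At their midpoint, $d_\Omega$ equals $d_\Omega(x)+O(s^2)$. Hence (1) fails for small $s$.

*Step 2: Strong convexity.* Suppose that $\Omega\subset\operatorname{int}T$ is convex but not strongly convex. By Lemma 2.4 and compactness, it has a flat element $(m,e,u)$. Since $m\in\Omega$, the section $T\cap(m+e^\perp)$ is a polytope of dimension $n-1\ge2$. Its vertices lie on edges of $T$, and one of them, say $c$, lies off the line $m+\mathbb Ru$. Lemma 3.1 gives $c\in E(\Omega)$. By Theorem 2.7, no enclosing sphere with center $c$ is good. ∎

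For smooth sets, $E(\Omega)$ can be computed exactly.

**Example 3.3.** Let $n\ge2$, and let $\Omega=\{\varphi\le1\}\subset\mathbb R^n$ be compact, where $\varphi$ is convex and $C^2$ with $\min\varphi<1$. Then $E(\Omega)$ is the union of the hyperplanes $m+e^\perp$ for which $\|e\|=1$ and
$$
\varphi(m)=1,\qquad\langle\nabla\varphi(m),e\rangle=0,\qquad\langle\nabla^2\varphi(m)e,e\rangle=0. \tag{5}
$$
Indeed, along a flat sequence with $\ell_k\to0$, the point $m_k$ is within $o(\ell_k^2)$ of the complement of $\Omega$. Thus $\varphi(m_k)=1-o(\ell_k^2)$, while $\varphi(m_k\pm\ell_ke_k)\le1$. Taylor's formula gives (5) for every flat element, and Lemma 3.1 gives one inclusion. Conversely, assume (5) and let $u$ be the outer unit normal at $m$. For sufficiently small $\ell_k$, the point $m_k=m-(\ell_k^2/k)u$ satisfies $m_k\pm\ell_ke\in\Omega$. This yields a flat sequence balanced at every point of $m+e^\perp$.

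For the unit $\ell_p$-ball with $2<p<\infty$, the set $E(\Omega)$ therefore consists of the two coordinate axes if $n=2$, and is all of $\mathbb R^n$ if $n\ge3$.

For $\varphi(x)=(x_1-\alpha)^4+x_2^2+\dots+x_n^2$, we get $E(\Omega)=\{x_1=\alpha\}$. Any set of one-dimensional Hausdorff measure zero misses this hyperplane for some $\alpha$. Hence no fixed set of centers of zero length can replace the edges in Theorem 3.2: almost every $\alpha$ provides a set that passes the test without being strongly convex.

**Corollary 3.4.** *Let $n\ge3$.*

*(a) If $\Omega\subset\mathbb R^n$ is not strongly convex, then*
$$
\dim_HE(\Omega)=n-1+\min\{1,\dim_H\mathcal F(\Omega)\}.
$$

*(b) The sets with $E(\Omega)=\mathbb R^n$ form a residual subset of the space of nonempty compact convex sets with the Hausdorff metric.*

*Proof.* For $i,j\in\mathbb N$, let $Q_{ij}$ consist of the pairs $(\Omega,c)$ such that $\Omega\cup\{c\}\subset\mathbb B[0;j]$ and (1) holds on $\mathbb S[c;3j]$ with $\sigma=1/i$. These sets are compact by the Blaschke selection theorem. By Theorem 2.7, $c\notin E(\Omega)$ if and only if $(\Omega,c)$ lies in some $Q_{ij}$. In particular, $E(\Omega)$ is a Borel set.

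(a) We use a theorem of Falconer and Mattila [2, Theorem 3.2]. If a Borel set $A$ meets every member of a nonempty Borel family $\mathcal F$ of hyperplanes in positive $(n-1)$-dimensional measure, then $A\cap\bigcup\mathcal F$ has Hausdorff dimension $n-1+\min\{1,\dim_H\mathcal F\}$. They state this for graphs over a coordinate hyperplane, and any family is a finite union of such families. Lemma 3.1 allows us to take $A=E(\Omega)$ and $\mathcal F=\mathcal F(\Omega)$.

(b) Let $\Omega$ be an $n$-dimensional polytope and let $c\in\mathbb R^n$. Take $m$ in the relative interior of a facet with outer normal $u$. Since $n\ge3$, some unit vector $e$ is orthogonal to both $u$ and $m-c$. This gives a constant flat sequence balanced at $c$, so $E(\Omega)=\mathbb R^n$. Such polytopes are dense. Hence the projection of each $Q_{ij}$ to the first factor is closed and nowhere dense. ∎

The compactness used in Theorem 3.2 cannot be dispensed with.

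**Example 3.5.** Let $X$ be infinite-dimensional, with an orthonormal family $\{a_i,b_i\}_{i\in\mathbb N}$. Define
$$
\varphi_i(x)=(s-1)^4+\frac{(s-1)^2}{i}+\|x-sa_i+b_i\|^2,\qquad s=\langle x,a_i\rangle,
$$
and let $\Omega=\{x\mid\varphi_i(x)\le9\text{ for all }i\}$. This set is bounded, closed and convex, and it contains $0$. We claim that it is not strongly convex, although $E(\Omega)=\emptyset$.

For $k\ge3$, put $m_k=a_k+(2-k^{-3})b_k$. At the points $m_k\pm a_k/k$ we have
$$
\varphi_k=k^{-4}+k^{-3}+(3-k^{-3})^2\le9,\qquad\varphi_i\le3+(4/3)^2+4<9\quad(i\ne k).
$$
Since $\langle x,b_k\rangle\le2$ on $\Omega$, we also have $g(m_k,b_k)\le k^{-3}$. Thus $(m_k,a_k,b_k,1/k)$ is a flat sequence, and $\Omega$ is not strongly convex.

Now consider any flat sequence $(m_k,e_k,u_k,\ell_k)$. The point $m_k$ is within $o(\ell_k^2)$ of the complement of $\Omega$, and the functions $\varphi_i$ are uniformly Lipschitz on bounded sets. Hence $\varphi_{i_k}(m_k)\ge9-o(\ell_k^2)$ for suitable indices $i_k$. With $i=i_k$, $s=\langle m,a_i\rangle$ and $\alpha=\langle e,a_i\rangle$, we obtain
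$$
\Big(6(s-1)^2+\frac1i\Big)\alpha^2+\ell^2\alpha^4+(1-\alpha^2)=\frac{\varphi_i(m+\ell e)+\varphi_i(m-\ell e)-2\varphi_i(m)}{2\ell^2}\le o(1).
$$
All terms on the left are nonnegative, so $\alpha^2\to1$, $s\to1$ and $i_k\to\infty$. For every $c\in X$ we have $\langle c,a_{i_k}\rangle\to0$, and therefore $|\langle m_k-c,e_k\rangle|\to1$. The sequence is balanced at no point. By Theorem 2.7, every admissible sphere is good.

## 4. The $\sigma$-strong quasiconvexity along chords in the plane

When $n=2$, the first union in Lemma 3.1 is empty, and a finer analysis is needed.

Let $\Omega\subset\mathbb R^2$ and $K=\Omega+\mathbb B$. The boundary of $K$ is a $C^1$ curve whose outer unit normal $x-P_\Omega x$ is $1$-Lipschitz in $x$. Parametrize it counterclockwise by arc length as an $L$-periodic curve $\gamma$, with normal
$$
\nu(s)=(\cos\theta(s),\sin\theta(s)).
$$
The function $\theta$ is nondecreasing and $1$-Lipschitz, and $\gamma'=J\nu$, where $J$ is the rotation by $\pi/2$. The point $p(s)=\gamma(s)-\nu(s)$ lies in $\Omega$ and satisfies $g(p(s),\nu(s))=0$. Define
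$$
N_s=p(s)+\mathbb R\nu(s),\qquad\kappa(s)=\inf_{0<\ell\le1}\frac{\theta(s+\ell)-\theta(s-\ell)}{2\ell}.
$$
The lines $N_s$ are the normals of $\Omega$. If $\theta'(s)$ exists, then by monotonicity $\kappa(s)=0$ exactly when $\theta'(s)=0$.

**Lemma 4.1.** *If $\inf_s\kappa(s)=0$, then $\Omega$ is not strongly convex. Moreover,*
$$
c\in E(\Omega)\iff\inf\{\kappa(s)\mid c\in N_s\}=0 .
$$

*Proof. Step 1: From nearly straight arcs to flat sequences.* Suppose that $\theta(s_k+\ell_k)-\theta(s_k-\ell_k)=o(\ell_k)$ with $0<\ell_k\le1$. Then
$$
\gamma(s\pm\ell)-\gamma(s)=\pm\ell\gamma'(s)+o(\ell^2).
$$
The vector $\nu(s\pm\ell)-\nu(s)$ is $o(\ell)$, and its component along $\nu(s)$ is $o(\ell^2)$. Hence the segment $[p(s-\ell),p(s+\ell)]$ has length $2\ell+o(\ell)$, and its midpoint $m$ satisfies
$$
m=p(s)+o(\ell),\qquad g(m,\nu(s))=o(\ell^2).
$$
These segments form a flat sequence with $u=\nu(s)$, which proves the first assertion. If in addition $c\in N_{s_k}$ for all $k$, then $\rho=o(\ell)$. By (3), the sequence is balanced at $c$, so $c\in E(\Omega)$.

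*Step 2: The converse.* Let a flat sequence with $\ell\to0$ be balanced at $c$. By (3), after changing the sign of $e$ if necessary, $e=Ju+o(\ell)$. Then $\rho=|\langle m-c,Ju\rangle|=o(\ell+\rho)$, so
$$
\langle m-c,Ju\rangle=o(\ell). \tag{6}
$$
Put $q_\pm=m\pm\ell e$ and $p_\pm=P_\Omega(q_\pm+u)$. The projection inequality gives
$$
\|p_\pm-q_\pm\|^2\le\langle u,p_\pm-q_\pm\rangle\le g(q_\pm,u)\le2g(m,u)=o(\ell^2).
$$
Thus the unit vector $v_\pm$ in the direction of $q_\pm+u-p_\pm$ equals $u+o(\ell)$. It is the normal of $K$ at the boundary point
$$
x_\pm=p_\pm+v_\pm=m+u\pm\ell Ju+o(\ell).
$$
Let $\gamma([s_1,s_2])$ be the shorter arc joining $x_-$ and $x_+$. Its length tends to $0$, so the normal turns monotonically through less than $\pi$ along it. Therefore $\theta(s_2)-\theta(s_1)=o(\ell)$, and $\gamma'=Ju+o(\ell)$ on the arc. It follows that $\gamma(s_1)=x_-$ and $s_2-s_1=2\ell+o(\ell)$. Using (6), we get
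$$
\langle\gamma(s)-c,\gamma'(s)\rangle=s-s_1-\ell+o(\ell)\quad\text{uniformly on }[s_1,s_2].
$$
This continuous function vanishes at some $s^*=s_1+\ell+o(\ell)$, which means that $c\in N_{s^*}$. Since $[s^*-\ell/2,s^*+\ell/2]\subset[s_1,s_2]$, we have $\kappa(s^*)\to0$. ∎

Let $S_\Omega$ denote the surface area measure of $\Omega$ on the unit circle [13, Chapter 4]. It is determined by the following property: the sum of $S_\Omega$ and the length measure of the unit circle is the image under $\nu$ of Lebesgue measure on $[0,L)$. Write $\mu(\Omega)$ for the total mass of the singular part of $S_\Omega$. This number is at most the perimeter of $\Omega$. Below, $|\cdot|$ denotes Lebesgue measure.

**Theorem 4.2.** *Let $\Omega\subset\mathbb B[0;T_0]\subset\mathbb R^2$ be nonempty, compact and convex. Then*
$$
|E(\Omega)\cap D|\le\mu(\Omega)\operatorname{diam}D
$$
*for every bounded Borel set $D$, and*
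$$
\mu(\Omega)\,(T-T_0)\le\big|E(\Omega)\cap\mathbb B[0;T]\big|\le2\mu(\Omega)\,T\quad\text{for all }T\ge T_0. \tag{7}
$$
*Consequently, the centers of good enclosing circles always have asymptotic density one. They have full measure if and only if $S_\Omega$ is absolutely continuous.*

*Proof.* Let $Z=\{s\in[0,L)\mid\theta'(s)=0\}$, and let $Y\subset[0,L)$ be the null set where $\theta'$ does not exist. By the one-dimensional area formula, $\nu(Z)$ has length zero, and the image under $\nu$ of Lebesgue measure on $\{\theta'>0\}$ is absolutely continuous. Hence $|Z|=\mu(\Omega)$.

Consider the locally Lipschitz map
$$
\Phi(s,t)=p(s)+t\nu(s),\qquad(s,t)\in[0,L)\times\mathbb R .
$$
Its Jacobian is $|1+(t-1)\theta'(s)|$, which equals $1$ on $Z\times\mathbb R$. Put $A=\Phi(Z\times\mathbb R)=\bigcup_{s\in Z}N_s$.

*Step 1: $E(\Omega)$ and $A$ differ by a null set.* Lemma 4.1 gives $A\subset E(\Omega)$. Preimages of bounded sets under $\Phi$ are bounded, so the area formula shows that almost every point $c$ lies on $N_s$ for only finitely many $s\in[0,L)$. Also, $\Phi(Y\times\mathbb R)$ is null. Thus, for almost every $c\notin A$, these finitely many parameters all satisfy $\theta'(s)>0$, and hence $\kappa(s)>0$. By Lemma 4.1, such a point $c$ is not exceptional.

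*Step 2: The estimates.* The area formula gives
$$
|A\cap D|\le\int_Z\big|\{t\mid\Phi(s,t)\in D\}\big|\,ds\le|Z|\operatorname{diam}D .
$$
For $t>0$, the point $\Phi(s,t)$ has distance $t$ from $\Omega$ and projection $p(s)$. Hence $\Phi$ is injective on $[0,L)\times(0,\infty)$. The set $\Phi(Z\times(0,T-T_0])$ therefore has area $|Z|(T-T_0)$, and it lies in $A\cap\mathbb B[0;T]$. This proves (7), from which the remaining assertions follow. ∎

**Remark 4.3.** Both bounds in (7) are asymptotically sharp. For a polygon, $\mu(\Omega)$ is the perimeter, and $A$ is the union of the strips perpendicular to the sides. The area in (7) is $\mu(\Omega)T+O(1)$ for a rectangle and $2\mu(\Omega)T+O(1)$ for a triangle.

Our last example shows that Theorem 3.2 fails in the plane. It also shows that $E(\Omega)$ can be a single point, in contrast with Corollary 3.4(a).

**Example 4.4.** Choose smooth functions $\psi_k$, $k\in\mathbb N$, with pairwise disjoint compact supports in $(1/(2k),2/k)$, such that $\psi_k$ is even about $1/k$ and
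$$
|\psi_k|,\ |\psi_k'|\le2^{-k},\qquad\psi_k''\ge-\tfrac12,\qquad\psi_k''(1/k)=k .
$$
To construct $\psi_k$, take a smooth, even, compactly supported function $\chi\ge-1/2$ with $\chi(0)=k$ and $\int\chi=0$. It has an even, compactly supported second primitive $\Psi$. Set $\psi_k(\theta)=\varepsilon^2\Psi((\theta-1/k)/\varepsilon)$ with $\varepsilon$ small.

The sum $\psi=\sum_k\psi_k$ is $C^1$, is smooth away from $0$, and satisfies $\psi'(\theta)=O(|\theta|^N)$ for every $N$. For $b\in\{0,1\}$, put
$$
h(\theta)=5+b\cos2\theta+\psi(\theta),\qquad\theta\in[-\pi,\pi],
$$
and extend $h$ periodically. Since $h$ is $C^1$ and $h''+h\ge1$ away from $2\pi\mathbb Z$, it is the support function of a compact convex set $\Omega_b$. Arc length on the boundary of $\Omega_b+\mathbb B$ is given in terms of the normal angle by
$$
s(\theta)=h'(\theta)+\int_0^\theta(h+1).
$$
This function has a finite positive derivative everywhere, including at $0$, and $s'(1/k)\ge k$. Thus $\kappa>0$ everywhere and $\kappa(s(1/k))\le1/k$. By Lemma 4.1, $\Omega_b$ is not strongly convex.

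The normal with angle $\theta$ passes through $c=(c_1,c_2)$ exactly when
$$
\psi'(\theta)=2b\sin2\theta-c_1\sin\theta+c_2\cos\theta . \tag{8}
$$
If $(b,c)\ne(0,0)$, the right-hand side is a nonzero trigonometric polynomial, so it vanishes at most to finite order at $0$. Hence (8) has no solution in a punctured neighborhood of $0$. Its nonzero solutions in $[-\pi,\pi]$ form a compact set near which $s$ is smooth, so $\kappa(s(\theta))$ is bounded away from zero on the whole solution set. Lemma 4.1 gives $c\notin E(\Omega_b)$. If $(b,c)=(0,0)$, then every $\theta=1/k$ solves (8), so $c$ is exceptional. We conclude that
$$
E(\Omega_1)=\emptyset\qquad\text{and}\qquad E(\Omega_0)=\{0\}.
$$

## 5. Conclusions

On an enclosing sphere, the chord inequality is equivalent to strong convexity of a parallel body for pairs of points equidistant from the center. Theorem 3.2 and Examples 3.5 and 4.4 show that, among Hilbert spaces of dimension at least two, these conditions together force strong convexity precisely in finite dimensions at least three. In the plane, their validity for almost every center is equivalent to absolute continuity of the surface area measure. Two problems left open here are to describe which planar sets occur as $E(\Omega)$, and to find the analogue of Theorem 2.7 for non-Euclidean norms.
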